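# SEQUENTIAL AND SCANNING HOTELLING $T^2$ TESTS UNDER SYMMETRY: A DIMENSION-FREE GAUSSIAN COMPARISON

Claude

*Autonomous unpublished manuscript*

*Suppose that i.i.d. symmetric vectors in $\mathbb R^d$ are observed in time or on the lattice $\mathbb Z^k$. No moments are assumed. Hotelling's statistic is computed on every interval, or box, and compared with arbitrary nonrandom critical values. We prove that the probability of at least one rejection is at most $C_k\alpha$, where $\alpha$ is the corresponding probability for normal observations with known covariance. The constant, which we do not compute, depends on $k$ only. For fixed $d$ and $k$, the bound improves to $(1+o(1))\alpha$ as $\alpha\to0$, uniformly in the distribution and the critical values. The upper halves of Kolmogorov's integral test and of the law of the iterated logarithm follow for every symmetric distribution. Under orthant symmetry alone, we obtain a time-uniform bound in which time is measured by accumulated leverage.*

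## 1. Introduction

Efron (1969) and Eaton and Efron (1970) asked how far the normal theory of Student's and Hotelling's tests survives when only symmetry is assumed. For vectors $X_i\in\mathbb R^d$ and a finite index set $I$, write
$$S_I=\sum_{i\in I}X_i,\qquad V_I=\sum_{i\in I}X_iX_i^T,\qquad H_I=(S_I^TV_I^+S_I)^{1/2},$$
where $^+$ is the Moore–Penrose inverse. Hotelling's $T^2$ for the subsample $I$ is an increasing function of $H_I$. Pinelis (1994) proved that, under orthant symmetry,
$$\mathbf P(H_I\ge u)\le c_*\mathbf P(\chi_d\ge u),\qquad c_*=2e^3/9. \tag{1.1}$$
For $d=1$, Bentkus and Dzindzalieta (2015) found the best constant. Pinelis (2012) confirmed Efron's conjecture that, for $d=1$, the constant can be replaced by $1+o(1)$ as $u\to\infty$.

These results concern one look at the data. Sequential tests, confidence sequences, change-point detectors and multiscale scans (see, e.g., Dümbgen and Spokoiny (2001)) take many strongly dependent looks, and summing (1.1) over them loses an unbounded factor.

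We show that the comparison holds for the whole procedure. Let $X_i$, $i\in\mathbb Z^k$, be i.i.d. and symmetric about $0$. Let $G_i$ be independent standard normal vectors in $\mathbb R^d$, and put
$$Y_I=|I|^{-1/2}\Big|\sum_{i\in I}G_i\Big|.$$
Assign to each box $I$ any number $b_I\in[0,\infty]$, and let
$$\alpha=\mathbf P(Y_I\ge b_I\text{ for some }I). \tag{1.2}$$
The main result is
$$\mathbf P(H_I\ge b_I\text{ for some }I)\le C_k\,\alpha. \tag{1.3}$$
Here $C_k$ does not depend on $d$, on the distribution, or on the $b_I$. Moreover, for fixed $d$ and $k$,
$$\mathbf P(H_I\ge b_I\text{ for some }I)\le(1+o(1))\,\alpha,\qquad\alpha\to0, \tag{1.4}$$
uniformly in the distribution and the $b_I$. Thus Efron's conjecture extends to all these procedures. To our knowledge, both statements are new even for $d=1$.

Earlier time-uniform results are of two kinds. The first kind is asymptotic. For $d=1$, a bounded law of the iterated logarithm for all symmetric laws goes back to Marcinkiewicz; see Griffin and Kuelbs (1991), who also obtained the Kolmogorov–Erdős test for self-normalized sums of symmetric variables with finite variance. In several dimensions, the moderate deviation theory of Dembo and Shao (2006) requires attraction to a normal law.

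The second kind consists of martingale inequalities. These contain a log-determinant (de la Peña, Klass and Lai (2009); Abbasi-Yadkori, Pál and Szepesvári (2011)) or $d$ times the logarithm of a condition number (Whitehouse, Wu and Ramdas (2023)). They allow adaptive designs, which we do not. In our setting, (1.3) removes such terms and gives the Gaussian crossing probability itself, up to a factor.

The main new device is extrapolation between projectors. Given the observations up to sign, $H_I^2$ is a form $\epsilon^TP_I\epsilon$ in random signs. For nearby projectors $P,P'$, we show that a bound like (1.1) survives for the *indefinite* matrix $P+K(P'-P)$, even when $K$ is large. This permits chaining with no loss in either the dimension or the level.

Section 2 describes the projectors, and Section 3 the assumptions on the sample. Section 4 treats quadratic forms in signs. Section 5 bounds $\alpha$ from below. Section 6 contains (1.3), (1.4) and their consequences. The longer proofs are in Section 7, the Appendix.

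Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm. Unless stated otherwise, $C$ and $c$ are positive constants depending at most on $k$.

## 2. Hotelling's statistics of subsamples

Fix a finite index set $U$. For $I\subset U$, let $\mathbf X_I$ be the $|U|\times d$ matrix whose $i$th row is $X_i^T$ for $i\in I$ and zero otherwise. Then $P_I=\mathbf X_IV_I^+\mathbf X_I^T$ is an orthoprojector, and $H_I=|P_I\mathbf 1|$ with $\mathbf 1=(1,\dots,1)^T$. In particular, $H_I$ is invariant under nonsingular linear maps of the data.

To avoid changes of rank, let $\tilde P_I$ be the direct sum of $P_I$ and the orthoprojector of $\mathbb R^d$ onto $\ker V_I$. It acts on $\mathbb R^U\oplus\mathbb R^d$ and has rank exactly $d$.

For $i\notin B$, define the leverage
$$h(i|B)=\lim_{\eta\downarrow0}X_i^T(V_{B\cup\{i\}}+\eta\,\mathrm{Id})^{-1}X_i\in[0,1].$$
It is nonincreasing in $B$.

**Proposition 2.1.** *If $I\subset J$, then*
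$$\|\tilde P_J-\tilde P_I\|^2=2\sum_{i\in J\setminus I}h(i|J\setminus\{i\}). \tag{2.1}$$
*If $B\subset I\cap J$, then*
$$\|\tilde P_J-\tilde P_I\|^2\le4\sum_{i\in I\triangle J}h(i|B). \tag{2.2}$$

Proof. Append the rows of $\eta^{1/2}\mathrm{Id}$ to $\mathbf X_I$, and let $P_I^\eta$ project onto the column space of the result. Blockwise, $P_I^\eta\to\tilde P_I$ as $\eta\downarrow0$. For $I\subset J$,
$$\operatorname{tr}P_I^\eta P_J^\eta=\operatorname{tr}\,(V_J+\eta\,\mathrm{Id})^{-1}(V_I+\eta\,\mathrm{Id}).$$
Since $\|P_J^\eta-P_I^\eta\|^2=2d-2\operatorname{tr}P_I^\eta P_J^\eta$, this gives (2.1). For (2.2), use the triangle inequality through $I\cap J$. ∎

## 3. Orthant symmetry and exchangeability

The sample may be indexed by any subset of $\mathbb Z^k$. A *box* is a product of $k$ nonempty finite intervals of integers that lies in this subset. Let $\epsilon_i$ be independent symmetric signs, independent of $X=(X_i)$. We use two conditions:

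**(S)** $(\epsilon_iX_i)$ has the same law as $(X_i)$;

**(E)** the law of $(X_i)$ is invariant under finite permutations of the indices.

Condition (S) is Efron's orthant symmetry. Both conditions hold for i.i.d. symmetric vectors. Sign changes do not affect the matrices $X_iX_i^T$, so (S) gives
$$\big((H_I)_I,\ (X_iX_i^T)_i\big)\overset D=\big((|P_I\epsilon|)_I,\ (X_iX_i^T)_i\big). \tag{3.1}$$

The next bound takes the place of moment assumptions.

**Proposition 3.1.** *Under (E), for distinct $i_1,\dots,i_j\notin B$,*
$$\mathbf E\prod_{m=1}^jh(i_m|B)\le(j!)^2\Big(\frac d{|B|+1}\Big)^j.$$

Proof. By monotone convergence, we may work with a fixed $\eta>0$ in the definition of $h$. Put $V=V_B+\eta\,\mathrm{Id}$ and $\ell_i=X_i^TV^{-1}X_i$, so that $h(i|B)=\ell_i/(1+\ell_i)$. For an ordering $\pi$ of the $j$ indices, let
$$h_m^\pi=h(\pi_m|B\cup\{\pi_1,\dots,\pi_{m-1}\}).$$
If $\pi$ arranges the $\ell_i$ in increasing order, then $V+\sum_{r\le m}X_{\pi_r}X_{\pi_r}^T\preceq(1+m\ell_{\pi_m})V$, and so $h_m^\pi\ge h(\pi_m|B)/m$. Hence
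$$\prod_mh(i_m|B)\le j!\sum_\pi\prod_mh_m^\pi.$$

Now fix $\pi$. The factors $h_2^\pi,\dots,h_j^\pi$ are symmetric in the observations indexed by $B\cup\{\pi_1\}$. Under the expectation we may therefore replace $h_1^\pi$ by the average leverage in that set, which is at most $d/(|B|+1)$. Repeat with $h_2^\pi,\dots,h_j^\pi$. ∎

## 4. Some inequalities for quadratic forms in random signs

In this section, $C$ and $c$ are absolute, and $g$ is a standard normal vector. Put
$$q(z)=\mathbf P(\chi_d\ge\sqrt d+z).$$
The density $p$ of $\chi_d$ is log-concave, and $y\le-(\log p)'(\sqrt d+y)\le2y+1$ for $y\ge0$. With Stirling's formula, this gives
$$p\le C\ \text{ everywhere},\qquad p\ge c\ \text{ on }[\sqrt d,\sqrt d+1]. \tag{4.1}$$
It also shows that the hazard rate is nondecreasing and lies in $[z,6z]$ at $\sqrt d+z$ when $z\ge1$. Hence, for $z\ge1$ and $t\ge0$,
$$q(z+t)\le e^{-zt}q(z),\qquad q(z-t)\le e^{6zt}q(z),\qquad q(z)\ge e^{-Cz^2}. \tag{4.2}$$
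For $z\ge1$, write
$$b=\sqrt d+z,\qquad\theta=\tfrac12(1-d/b^2),\qquad\text{so that}\quad z/2\le\theta b\le z.$$

**Proposition 4.1.** *If $A$ is symmetric with nonnegative diagonal, then for all real $t$,*
$$\mathbf E(\epsilon^TA\epsilon-t)_+^3\le\mathbf E(g^TAg-t)_+^3.$$

Proof. Let $f(y)=y_+^3$. Replacing one coordinate at a time, it suffices to prove, for $w\ge0$, that
$$\mathbf Ef(u+v\epsilon_1)\le\mathbf Ef(u+vg_1)\le\mathbf Ef\big(u+vg_1+w(g_1^2-1)\big).$$
The first step is the argument of Eaton (1970, 1974) and Pinelis (1994). Since $f''$ is convex, $f(u+v\sqrt s)+f(u-v\sqrt s)$ is convex in $s\ge0$, and Jensen's inequality applies.

The last expectation is convex in $w$. Its derivative at $0$ is $\mathbf E(g_1^2-1)f'(u+vg_1)$. This is nonnegative, because the even part of the convex function $y\mapsto f'(u+vy)$ is nondecreasing in $|y|$. ∎

**Proposition 4.2.** *Let $P,P'$ be orthoprojectors of rank $d$. Let $z\ge1$, $K\ge1$ and $K\|P'-P\|\le\sqrt d/(20z)$. Put $A=P+K(P'-P)$. Then, for all real $s$,*
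$$\mathbf P\big(\theta(\epsilon^TA\epsilon-b^2)\ge s\big)\le Ce^{-s+|s|/2}q(z).$$

Proof. See Appendix.

**Theorem 4.3.** *Let $\mathcal P$ be a finite family of orthoprojectors of rank $d$, and let $z\ge1$, $\nu>0$. Suppose that, for each $\rho\in(0,1]$, the family can be split into at most $M\rho^{-\nu}$ sets of diameter at most $\rho\sqrt d/z$. Then*
$$\mathbf P\Big(\max_{P\in\mathcal P}|P\epsilon|\ge\sqrt d+z\Big)\le C(\nu)Mq(z).$$

Proof. For $j\ge0$, choose a net $\mathcal N_j\subset\mathcal P$ of radius $2^{-j}\sqrt d/(40z)$ with at most $M(40\cdot2^j)^\nu$ elements. For large $j$, $\mathcal N_j=\mathcal P$. Link each $P'\in\mathcal N_j$, $j\ge1$, to a nearest $P\in\mathcal N_{j-1}$. Proposition 4.2 applies to this link with $K=2^j$.

Put $a=4(\nu+1)$ and $L(P)=\theta(|P\epsilon|^2-b^2)+a$. Suppose that $L<0$ on $\mathcal N_0$ and that every link of level $j$ satisfies
$$L(P)+2^j\big(L(P')-L(P)\big)<2(\nu+1)j.$$
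Then $L(P')<(1-2^{-j})L(P)+2(\nu+1)j2^{-j}$. By induction, $L<a$ on $\mathcal P$, that is, $\max|P\epsilon|<b$.

By Proposition 4.2, used with $P'=P$ on $\mathcal N_0$, the supposition fails with probability at most
$$Ce^{3a/2}Mq(z)\sum_{j\ge0}(40\cdot2^j)^\nu e^{-(\nu+1)j}.$$
The series converges. ∎

The next fact is needed only for (1.4).

**Proposition 4.4.** *Fix $d$ and $s\in\mathbb R$. Let $P$ be an orthoprojector of rank $d$ and of any size, depending on $z\to\infty$. Put $\Lambda(P)=\sum_iP_{ii}\min(1,z^2P_{ii})$. Then*
$$\limsup\frac{\mathbf P(|P\epsilon|\ge b+s/z)}{q(z)}\le e^{-s}.$$
*If $\liminf\Lambda(P)>0$, the ratio tends to $0$.*

Proof. See Appendix.

## 5. A lower bound for the Gaussian crossing probability

We use the second moment method, in the tradition of Pickands (1969); compare the entropy estimates of Khoshnevisan, Levin and Méndez-Hernández (2006). Our estimates must be uniform in $d$ and in the critical values.

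Let $m\ge2$ be an integer. To an interval $(a,a']\cap\mathbb Z$ with integer endpoints and $2^j\le a'-a<2^{j+1}$, attach the label
$$\big(j,\ \lfloor m^22^{-j}a\rfloor,\ \lfloor m^22^{-j}a'\rfloor\big).$$
An *$m$-cell* consists of all boxes with given labels on the $k$ sides. Within a cell, each endpoint varies by less than $2^j/m^2$. Hence the intersection $B$ and the union $U$ of any nonempty part of a cell satisfy
$$|U|\le(1+4/m^2)^k|B|. \tag{5.1}$$

Put
$$\varrho(I,J)=\frac{|I\cap J|}{(|I||J|)^{1/2}},\qquad\sigma=(1-\varrho^2)^{1/2}.$$
The function $\sigma$ is a metric, since it is the sine of the angle between two indicator vectors.

Consider a finite family of boxes with $b_I=\sqrt d+z_I$ and $2\le z_I<\infty$. Put two boxes in the same *group* if they have the same $m=\lfloor z_I\rfloor$ and lie in the same $m$-cell. In each group choose a *representative* with the least $z_I$. Let $\mathcal R$ be the set of representatives, and put
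$$\mu=\sum_{I\in\mathcal R}q(z_I).$$
For $z_I\le z_J$, define
$$\Delta(I,J)=\Delta(J,I)=z_I(z_J-z_I)+z_I^2\sigma(I,J)^2.$$

**Proposition 5.1.** *For $I\in\mathcal R$ and $t\ge0$, at most $C(1+t)^{18k+1}$ representatives $J$ satisfy*
$$z_J\ge z_I,\qquad\varrho(I,J)\ge z_J^{-2},\qquad\Delta(I,J)\le t.$$

**Proposition 5.2.** *For any boxes $I,J$ and numbers $1\le z_I\le z_J$, the events $A_I=\{Y_I\ge\sqrt d+z_I\}$ and $A_J=\{Y_J\ge\sqrt d+z_J\}$ satisfy*
$$\mathbf P(A_I\cap A_J)\le2q(z_I)e^{-\Delta(I,J)/32}, \tag{5.2}$$
$$\mathbf P(A_I\cap A_J)\le Cq(z_I)q(z_J)\qquad\text{if }\varrho(I,J)\le z_J^{-2}. \tag{5.3}$$

Proofs. See Appendix.

**Theorem 5.3.** *For such a family, $\alpha\ge c\min(1,\mu)$.*

Proof. Let $N$ count the events $A_I$, $I\in\mathcal R$, that occur. Apply (5.3) to the pairs it covers, and (5.2) with Proposition 5.1 to the others. This gives $\mathbf EN^2\le C\mu^2+C\mu$. Finally, $\alpha\ge\mathbf P(N>0)\ge\mu^2/\mathbf EN^2$. ∎

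## 6. Inequalities for the joint distribution of Hotelling's statistics

Call a finite family $\mathcal K$ of boxes *$(z,\kappa)$-narrow* if its intersection $B$ and its union $U$ satisfy
$$|U\setminus B|\le\kappa|B|/z^2.$$

**Proposition 6.1.** *Assume (E). If $z\ge1$ and $\mathcal K$ is $(z,\kappa)$-narrow, then*
$$\mathbf P\Big(\max_{I\in\mathcal K}|P_I\epsilon|\ge\sqrt d+z\ \Big|\ X\Big)\le M(X)q(z),\qquad\mathbf EM(X)^2\le C(k,\kappa).$$

Proof. For $i\in U\setminus B$, put $w_i=\min\big(1,4z^2h(i|B)/d\big)$, and let $W=\sum w_i$. Let $F_l(a)$ be the total weight of the indices whose $l$th coordinate is at most $a$.

Given $\rho\in(0,1]$, put $\delta=\rho^2/(2k)$. Classify the boxes by the $2k$ numbers $\lfloor F_l(a)/\delta\rfloor$, where $a$ runs over the two endpoints of the $l$th side. There are at most $(1+2kW)^{2k}\rho^{-4k}$ classes.

Let $I,J$ be in one class. Every $i\in I\triangle J$ has a coordinate lying between two corresponding endpoints, so $\sum_{I\triangle J}w_i<\rho^2\le1$. In particular, none of these weights is truncated, and (2.2) gives $\|\tilde P_I-\tilde P_J\|\le\rho\sqrt d/z$.

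Extend $\epsilon$ to $\tilde\epsilon$ by $d$ further independent signs, so that $|P_I\epsilon|\le|\tilde P_I\tilde\epsilon|$. Theorem 4.3 now gives the first assertion, with $M=C(1+2kW)^{2k}$.

To bound the moments of $W$, expand a power of $W$ and drop repeated factors, using $w_i\le1$. By Proposition 3.1,
$$\sum_{i_1,\dots,i_j\text{ distinct}}\mathbf E\,w_{i_1}\cdots w_{i_j}\le(j!)^2(4\kappa)^j.$$
This proves the second assertion. ∎

**Theorem 6.2.** *Assume (S) and (E). For every $d$ and all nonrandom $b_I\in[0,\infty]$,*
$$\mathbf P(H_I\ge b_I\text{ for some box }I)\le C_k\,\mathbf P(Y_I\ge b_I\text{ for some box }I),$$
*where $C_k$ depends only on $k$.*

Proof. By monotone convergence, we may assume that only finitely many $b_I$ are finite. If some $b_I<\sqrt d+2$, then $\alpha\ge q(2)\ge c$, and the claim is trivial.

Otherwise form the groups of Section 5. By (5.1), the group represented by $I$ is $(z_I,C)$-narrow. By (3.1) and Proposition 6.1, the left side is at most $\min(1,C\mu)$. Apply Theorem 5.3. ∎

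For fixed $d$, the local estimate can be made sharp.

**Proposition 6.3.** *Fix $d,k,\kappa$, and assume (S) and (E). Let $\mathcal K$ be $(z,\kappa)$-narrow, with $b_I\ge\sqrt d+z$ on $\mathcal K$. Then, as $z\to\infty$,*
$$\mathbf P(\exists I\in\mathcal K:H_I\ge b_I)\le\mathbf P(\exists I\in\mathcal K:Y_I\ge b_I)+o(q(z)),$$
*uniformly in the law of $X$, in $\mathcal K$ and in the $b_I$.*

**Theorem 6.4.** *For all $d$, $k$ and $\eta>0$, there is $\alpha_0=\alpha_0(d,k,\eta)>0$ with the following property. Under (S) and (E), if the nonrandom $b_I$ have Gaussian level $\alpha\le\alpha_0$ in (1.2), then*
$$\mathbf P(H_I\ge b_I\text{ for some box }I)\le(1+\eta)\alpha.$$

Proofs. See Appendix.

The central limit theorem, applied to one large box, shows that the limiting constant $1$ cannot be lowered.

**Corollary 6.5.** *Assume (S) and (E). Let the Gaussian level be $\alpha=1-\Phi(u)$, where $\Phi$ is the standard normal distribution function and $u>0$. Then the test with critical values $b_I+(\log C_k)/u$ has size at most $\alpha$.*

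Proof. Each $Y_I$ is a 1-Lipschitz function of $(G_i)$. By Gaussian isoperimetry (Borell (1975)), adding $s\ge0$ to all critical values reduces the Gaussian level to at most $1-\Phi(u+s)\le\alpha e^{-us}$. Apply Theorem 6.2. ∎

The correction tends to $0$ with $\alpha$, uniformly in the dimension and the procedure.

Now let $k=1$, and write $H_n,Y_n,V_n$ for the quantities belonging to $\{1,\dots,n\}$. Inverting the corrected test gives an affine-equivariant confidence sequence for a centre of symmetry.

**Corollary 6.6.** *Assume (S) and (E), and let $\varphi_n$ be nonrandom. If almost surely $Y_n<\varphi_n$ for all large $n$, the same is true of $H_n$. This holds, in particular, if $\varphi_n>0$ is nondecreasing and*
$$\sum_nn^{-1}\varphi_n^de^{-\varphi_n^2/2}<\infty.$$
*Consequently, for every $\delta>0$, almost surely*
$$H_n^2<2\log\log n+(d+2+\delta)\log\log\log n\quad\text{for all large }n.$$

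Proof. Apply Theorem 6.2 to the intervals $\{1,\dots,n\}$, $n\ge N$, and let $N\to\infty$. The series condition is Kolmogorov's upper-class test for $d$-dimensional Brownian motion; see Itô and McKean (1965). ∎

Without (E), we use the observable, linearly invariant clock
$$\tau_n=\frac1d\sum_{i\le n}h(i|\{1,\dots,i-1\}).$$
Once $V_{n-1}$ is invertible, $\tau_n-\tau_{n-1}\le d^{-1}\log(\det V_n/\det V_{n-1})$.

**Theorem 6.7.** *Assume only (S). For every nondecreasing $\psi:[0,\infty)\to[1,\infty)$,*
$$\mathbf P\big(H_n\ge\sqrt d+\psi(\tau_n)\text{ for some }n\big)\le C\sum_{j\ge0}\psi(j)^2q(\psi(j)),$$
*where $C$ is absolute.*

Proof. Restrict to a finite horizon, use (3.1), and condition on $X$. By (2.1), $\|\tilde P_n-\tilde P_m\|^2\le2d|\tau_n-\tau_m|$. So Theorem 4.3 applies to the indices with $j\le\tau_n<j+1$, with $z=\psi(j)$, $\nu=2$ and $M=3z^2$. Sum over $j$. ∎

Since $q(z)\le e^{-z^2/2}$, it follows that, with probability at least $1-\alpha$,
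$$H_n\le\sqrt d+C\sqrt{\log((\tau_n+2)/\alpha)}\qquad\text{for all }n.$$
No condition number appears.

**Remark 6.8.** Condition (E) cannot be dropped from Theorem 6.2. Let $d=1$ and $X_i=a_i\epsilon_i$. Take $a_i$ constant on each of $2^L$ successive blocks of length $L$, and growing fast enough between blocks. With probability at least $1-e^{-2}$, some block has equal signs, and then $\max H_n\ge\sqrt L-1$. On the same range, $\max Y_n$ is only of order $\sqrt{\log L}$.

Nor can boxes be replaced by arbitrary sets. Among $2n$ signs, some $n$ agree, so $\max_{|I|=n}H_I=\sqrt n$. The Gaussian maximum is asymptotic to $\sqrt{2n/\pi}$.

**Remark 6.9.** The proof does not give a numerically useful value of $C_k$. We also do not know whether $\alpha_0$ in Theorem 6.4 can be chosen independently of $d$.

## 7. Appendix

**Lemma 7.1.** *Let $P$ be an orthoprojector of rank $d$, let $z\ge1$, and put*
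$$\Sigma=(\mathrm{Id}-2\theta P)^{-1}=\mathrm{Id}+(b^2/d-1)P.$$
*Let $\Psi$ be symmetric, with $\|\Sigma^{1/2}\Psi\Sigma^{1/2}\|\le1/8$ and $|\operatorname{tr}(\Sigma-\mathrm{Id})\Psi|\le1$. Put $L=\theta(|Pg|^2-b^2)$ and $W=g^T\Psi g-\operatorname{tr}\Psi$. Then, for all real $s$,*
$$\mathbf E(L+W+1-s)_+^3\le Ce^{-s+|s|/2}q(z).$$

Proof. Since $(y+1)_+^3\le Ce^{y-|y|/2}$,
$$(L+W+1-s)_+^3\le Ce^{-s+|s|/2}\,e^Le^{-|L|/2}\big(e^{2W}+e^{-2W}\big). \tag{7.1}$$
Let $\gamma=\mathbf Ee^L$, and let $\tilde{\mathbf P}$ have density $e^L/\gamma$. Under $\tilde{\mathbf P}$, $g\sim N(0,\Sigma)$. With $\Psi_*=\Sigma^{1/2}\Psi\Sigma^{1/2}$,
$$\tilde{\mathbf E}e^{\pm2W}=e^{\mp2\operatorname{tr}\Psi}\det(\mathrm{Id}\mp4\Psi_*)^{-1/2}\le\exp\big(2+8\|\Psi_*\|^2\big)\le e^3.$$

Tilt once more, by $e^{\pm2W}$. Then $g$ is centred normal with covariance
$$\Sigma^{1/2}(\mathrm{Id}\mp4\Psi_*)^{-1}\Sigma^{1/2}\succeq\tfrac23\Sigma.$$
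By polar decomposition, $|Pg|$ is now distributed as $\chi_d$ times an independent factor that is at least $b\sqrt{2/(3d)}$. By (4.1), its density is at most $C\sqrt d/b$. Also $|L|\ge\frac z2\big||Pg|-b\big|$. Therefore
$$\mathbf E\,e^Le^{-|L|/2}e^{\pm2W}\le C\gamma\frac{\sqrt d}{bz}. \tag{7.2}$$

On the other hand, under $\tilde{\mathbf P}$ the norm $|Pg|$ is distributed as $b\chi_d/\sqrt d$. On the event $b\le|Pg|\le b+1/z$ we have $0\le L\le3$. Thus (4.1) gives
$$q(z)=\gamma\,\tilde{\mathbf E}[e^{-L};L\ge0]\ge c\gamma\frac{\sqrt d}{bz}.$$
Combine this with (7.1) and (7.2). ∎

**Proof of Proposition 4.2.** Put $F=P'-P$ and $\delta=K\|F\|$. Let $D$ be diagonal, with $D_{ii}=(-A_{ii})_+$. Since $P_{ii}\ge0$, we have $\|D\|\le\delta$.

For the coordinate vectors $e_i$,
$$F_{ii}=|P'e_i|^2-|Pe_i|^2\ge2\langle Pe_i,Fe_i\rangle.$$
Hence $A_{ii}\ge|Pe_i|^2+2K\langle Pe_i,Fe_i\rangle\ge-K^2|Fe_i|^2$, and so $\operatorname{tr}D\le\delta^2$. Also, $-PFP=P(\mathrm{Id}-P')P$ is nonnegative definite, with trace $\|F\|^2/2$.

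Put $\Psi=\theta(KF+D)$. Then $\|\Psi\|\le2\theta\delta$, and $P\Psi P$ has trace norm at most $2\theta\delta^2$.

Let $\beta=b/\sqrt d$, so that $\beta^2-1=2\theta\beta^2$ and $\theta\beta\delta\le1/20$. Then
$$|\operatorname{tr}(\Sigma-\mathrm{Id})\Psi|\le4(\theta\beta\delta)^2\le1/100.$$
Split $\Psi$ into blocks along the range and kernel of $P$. Multiplication by $\Sigma^{1/2}$ on both sides scales these blocks by $\beta^2,\beta,\beta,1$. Therefore
$$\|\Sigma^{1/2}\Psi\Sigma^{1/2}\|\le(\beta^2-1)\|P\Psi P\|+\beta\|\Psi\|\le\tfrac1{100}+\tfrac1{10}<\tfrac18.$$

Finally, $\operatorname{tr}F=0$ and $\epsilon^TD\epsilon=\operatorname{tr}D$, so
$$\theta(\epsilon^TA\epsilon-b^2)=\epsilon^T(\theta P+\Psi)\epsilon-\operatorname{tr}\Psi-\theta b^2.$$
The matrix $\theta P+\Psi=\theta(A+D)$ has nonnegative diagonal. Now use $1\{y\ge s\}\le(y+1-s)_+^3$, Proposition 4.1 and Lemma 7.1. ∎

**Proof of Proposition 5.1.** First let $I,J$ be intervals with $\varrho^2\ge1/(1+s)$. Then $|I|,|J|\le(1+s)|I\cap J|$. Hence
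$$\text{corresponding endpoints differ by at most }s\min(|I|,|J|). \tag{7.3}$$
Given $I$, the first entry in the label of the $m$-cell of $J$ takes at most $2+2\log_2(1+s)\le3(1+s)$ values. Given that entry, each of the other two takes at most $4sm^2+2$ values.

For boxes, $\varrho$ is the product of the correlations of the sides. So the boxes $J$ with $\varrho(I,J)^2\ge1/(1+s)$ meet at most
$$48^k(1+sm^2)^{3k} \tag{7.4}$$
$m$-cells.

Now let $z=z_I$, and let $J$ be as in the proposition. Then $z\le z_J\le z+t$, so $m=\lfloor z_J\rfloor$ takes at most $t+2$ values. There are two cases.

- If $z^2\ge2t$, then $\sigma^2\le t/z^2\le1/2$. We may take $s=2t/z^2$, and then $sm^2\le2t(1+t)^2$.
- If $z^2<2t$, use $\varrho\ge z_J^{-2}$ to take $s=(z+t)^4$. Then $sm^2\le C(1+t)^6$.

For each $m$, an $m$-cell contains at most one representative with $\lfloor z_J\rfloor=m$. Apply (7.4). ∎

**Proof of Proposition 5.2.** The pair $(Y_I,Y_J)$ has the law of $(|G|,|\varrho G+\sigma G'|)$, where $G,G'$ are independent standard normal vectors. Put $z=z_I$, $b=\sqrt d+z$ and $v=z_J-z+\sigma^2z/2$. Then $zv\ge\Delta/2$, and we may assume $v>0$.

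By (4.2), $\mathbf P(|G|\ge b+v/2)\le q(z)e^{-zv/2}$. Given $G$ with $r=|G|\in[b,b+v/2]$, the conditional mean of $|\varrho G+\sigma G'|$ is at most
$$\big(r^2-\sigma^2(r^2-d)\big)^{1/2}\le r-\sigma^2z/2\le\sqrt d+z_J-v/2.$$
This norm is a $\sigma$-Lipschitz function of $G'$. By Gaussian concentration, the conditional probability of $A_J$ is at most $\exp(-v^2/(8\sigma^2))\le e^{-zv/16}$. This proves (5.2).

The hypercontractive inequality of Nelson (1973) states that $\mathbf Ef_1f_2\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}$ for functions of two $\varrho$-correlated standard normal vectors. Hence
$$\mathbf P(A_I\cap A_J)\le\big(q(z_I)q(z_J)\big)^{1-\varrho}.$$
The last bound in (4.2) gives (5.3). ∎

This completes the ingredients of Theorem 6.2. **From here on, $d$ is fixed and constants may depend on it.**

**Proof of Proposition 4.4.** Write $|P\epsilon|=|Z|$, where $Z=\sum\epsilon_iv_i\in\mathbb R^d$, $\sum v_iv_i^T=\mathrm{Id}$ and $|v_i|^2=P_{ii}$. Passing to a subsequence, assume that $\Lambda=\Lambda(P)$ converges.

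*Case 1: $\lim\Lambda>0$.* Put $u=b+s/z$ and $u'=u-1/u$, and let $\omega$ be uniform on the unit sphere. The cap $\{\omega_1\ge1-u^{-2}\}$ has measure at least $cu^{1-d}$. Hence
$$\mathbf P(|Z|\ge u)\le Cu^{d-1}\mathbf E_\omega\pi(\omega),\qquad\pi(\omega)=\mathbf P_\epsilon(\langle Z,\omega\rangle\ge u').$$
By (1.1) in dimension one, $u^{d-1}\pi(\omega)\le C(s)q(z)$ for all $\omega$.

Let $a_i=\langle v_i,\omega\rangle$. Since $\log\cosh y\le y^2/2-cy^2\min(1,y^2)$, the exponential Markov inequality gives, for large $z$,
$$\pi(\omega)\le\exp\big(-u'^2/2-cz^2\Lambda_\omega\big),\qquad\Lambda_\omega=\sum_ia_i^2\min(1,z^2a_i^2).$$
Fix $t\in(0,1)$. For each $i$, $\mathbf P_\omega(|a_i|<t|v_i|)\le Ct$. By Markov's inequality, outside a set of $\omega$ of measure $2Ct$, the indices with $|a_i|\ge t|v_i|$ carry at least half of $\Lambda$. For such $\omega$ we have $\Lambda_\omega\ge t^4\Lambda/2$, and so $u^{d-1}\pi(\omega)=o(q(z))$ uniformly.

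The upper limit of the ratio is therefore at most $C(s)t$. Let $t\to0$.

*Case 2: $\Lambda\to0$.* We use Stein's method of characterizing a limit by integration by parts. Put $L=(|Z|^2-b^2)/2$, and let $\lambda_z$ be the law of $L$ divided by $q(z)$. By (1.1), these measures are bounded on each half-line $[y,\infty)$ and have uniformly exponential right tails. Take a vague subsequential limit $\lambda$.

Put $D_i=\langle v_i,Z-\epsilon_iv_i\rangle$. Then $L=L_i+\epsilon_iD_i$, where $L_i$ and $D_i$ do not involve $\epsilon_i$. Also $\sum\epsilon_iD_i=|Z|^2-d$. For smooth compactly supported $\phi$,
$$\mathbf E(|Z|^2-d)\phi(L)=\sum_i\mathbf E\,D_i\,\frac{\phi(L_i+D_i)-\phi(L_i-D_i)}2,$$
$$\mathbf E\sum_iD_i^2\phi'(L)=\sum_i\mathbf E\,D_i^2\,\frac{\phi'(L_i+D_i)+\phi'(L_i-D_i)}2.$$
By the trapezoid rule, the $i$th integrands on the right differ by at most $C(\phi)D_i^2\min(1,D_i^2)$. Both vanish unless one of $L_i\pm D_i$ lies in $\operatorname{supp}\phi$. So the left sides differ by at most
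$$2C(\phi)\,\mathbf E\Big[\sum_iD_i^2\min(1,D_i^2);\ L\in\operatorname{supp}\phi\Big].$$
On this event $|Z|\sim z$ and $|D_i|\le3z|v_i|$. The difference is thus $O(z^2\Lambda q(z))=o(z^2q(z))$. On the same event, $(\sum D_i^2)^{1/2}=|Z|+O(1)$.

Dividing by $z^2q(z)$, we obtain $\int\phi\,d\lambda=\int\phi'\,d\lambda$. Hence $\lambda(dy)=ae^{-y}dy$ for some $a\ge0$. By Proposition 4.1,
$$\mathbf EL_+^3\le\mathbf E\big((\chi_d^2-b^2)/2\big)_+^3=(6+o(1))q(z),$$
so $a\le1$. Finally, $\{|Z|\ge b+s/z\}=\{L\ge s+o(1)\}$. ∎

We shall use the following maximal inequality. If the $\xi_i$ are independent signs or standard normal variables, then
$$\mathbf P\Big(\max_{I\text{ box}}\Big|\sum_{i\in I}a_i\xi_i\Big|\ge t\Big)\le C\exp\Big(-ct^2\Big/\sum a_i^2\Big). \tag{7.5}$$
Indeed, a box sum is an alternating sum of $2^k$ orthant sums. Applying Lévy's inequality once in each coordinate reduces the orthant sums to the full sum, which is sub-Gaussian.

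**Proof of Proposition 6.3.** Take any sequence of problems with $z\to\infty$; we may pass to subsequences. Write $q=q(z)$, $n=|B|$ and $O=U\setminus B$.

Compute $H_I$ from $(\epsilon_iX_i)$, and condition on the unordered collection of the $X_i$, $i\in U$. By (E), we may then assume that $X$ is a uniformly random arrangement of fixed vectors.

If these vectors do not span $\mathbb R^d$, Proposition 6.1 in dimension $d-1$ bounds the crossing probability by $o(q)$; for $d=1$ it is zero. Otherwise normalize so that $V_U=\mathrm{Id}$. Put $h_i=|X_i|^2$. The number $\Lambda=\Lambda(P_U)$ is nonrandom, and we may assume that it converges.

*Step 1: truncation.* By Proposition 6.1 and the Cauchy–Schwarz inequality, a set of arrangements of probability $\pi$ contributes at most $C(\kappa)\sqrt\pi\,q$. We have $\mathbf E\,z^2\sum_Oh_i\le\kappa d$. So, at the cost of an arbitrarily small multiple of $q$, we may assume $z^2\sum_Oh_i\le N$ for a large fixed $N$. Then $V_B=\mathrm{Id}+O(z^{-2})$. Put
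$$Z=V_B^{-1/2}\sum_{i\in B}\epsilon_iX_i,\qquad y=z(|Z|-b),\qquad\Xi=z\max_{I\in\mathcal K}\Big|\sum_{i\in I\setminus B}\epsilon_iX_i\Big|.$$
Since $V_I\succeq V_B$, we have $H_I\le|Z|+2\Xi/z$. A crossing therefore requires $y\ge-2\Xi$.

Given the arrangement, $Z$ and $\Xi$ are independent, and $\Xi$ has uniformly sub-Gaussian tails by (7.5). By (1.1) and (4.2), crossings with $\Xi>t$ or $y>2t$ have probability at most
$$c_*q\big(\mathbf E[e^{12\Xi};\Xi>t]+e^{-2t}\big).$$
It is thus enough to consider, for a large fixed $t$, crossings on the event
$$\Xi\le t,\qquad|y|\le2t. \tag{7.6}$$

The diagonal entries of $P_B$ on $B$ are at least $h_i$, so $\Lambda(P_B)\ge\Lambda-N/z^2$. If $\lim\Lambda>0$, then (7.6) has probability $o(q)$ by Proposition 4.4, and we are done. Assume from now on that $\Lambda\to0$.

*Step 2: the observations outside $B$.* For nonrandom $O'\subset O$, we claim that
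$$z^2\big\|V_{O'}-(|O'|/n)\,\mathrm{Id}\big\|\to0\quad\text{in probability}. \tag{7.7}$$
The mean of $V_{O'}$ is $(|O'|/|U|)\mathrm{Id}$, and $n/|U|\to1$. By the variance formula for sampling without replacement, the part of $z^2V_{O'}$ coming from vectors with $z^2h_i\le1$ has variance at most $\kappa\Lambda$. The remaining part has expected norm at most $\kappa\Lambda$. This proves (7.7).

Likewise, $\mathbf E\sum_Oz^2h_i\min(1,z^2h_i)\le\kappa\Lambda$. Hence $z^2\max_Oh_i\to0$ in probability.

For a unit vector $\omega$, put
$$t_I=\frac{z^2|I\setminus B|}n,\qquad\xi_I=z\sum_{i\in I\setminus B}\epsilon_i\langle\omega,X_i\rangle,\qquad\gamma_I=\frac z{\sqrt n}\sum_{i\in I\setminus B}g_i.$$
After discarding arrangements of probability $o(1)$, the following hold uniformly in the arrangement and in $\omega$:

(a) $\max_I\|z^2V_{I\setminus B}-t_I\mathrm{Id}\|\to0$;

(b) $\xi$ and $\gamma$ can be coupled so that $\max_I|\xi_I-\gamma_I|\to0$ in probability.

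To prove this, fix $\delta>0$. Classify the boxes as in Proposition 6.1, with this $\delta$ and the nonrandom weights $z^2/n$. There are at most $(1+\kappa/\delta)^{2k}$ classes. The boxes in one class coincide outside a set $O'\subset O$ with $z^2|O'|/n\le2k\delta$.

Choose one box from each class. For these boxes, (a) is (7.7). Applying (7.7) to their pairwise intersections shows that the covariances of $\xi$ and $\gamma$ agree up to $o(1)$. So (b) holds for the chosen boxes, by Lindeberg's theorem.

Within a class, $z^2V_{I\setminus B}$ and $t_I$ vary by at most $C\delta+o(1)$, by (7.7) for $O'$. By (7.5), $\xi$ and $\gamma$ vary by more than $\delta^{1/3}$ with probability at most $C\exp(-c\delta^{-1/3})$, for large $z$. Multiplied by the number of classes, this still tends to $0$ with $\delta$. Letting $\delta\to0$ slowly proves (a) and (b).

*Step 3: comparison.* By (a), $V_I=(1+t_I/z^2)V_B+o(z^{-2})$. Take $\omega=Z/|Z|$. On (7.6), expansion of the norm gives, uniformly in $I$,
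$$z(H_I-b)=y+\xi_I-t_I/2+o(1). \tag{7.8}$$
Put
$$\zeta=\max_{I\in\mathcal K}\big(\gamma_I-t_I/2-z(b_I-b)\big).$$
By (7.5), $\mathbf Ee^{2\zeta}$ is bounded.

Condition on the arrangement and on $Z$. By (b) and (7.8), a crossing on (7.6) has conditional probability at most $\mathbf P_\zeta(\zeta\ge-y-o(1))+o(1)$. Proposition 4.4 gives $\mathbf P(y\ge s)\le(e^{-s}+o(1))q$, and by monotonicity this is uniform in $s\ge-2t$. Integrating, we bound the probability of a crossing on (7.6) by $(\mathbf Ee^\zeta+o(1))q$.

For the Gaussian statistics, take $Z=n^{-1/2}\sum_BG_i$, and define $\Xi$ with $n^{-1/2}G_i$ in place of $\epsilon_iX_i$. Then (7.8) holds for $Y_I$ on (7.6), with $\gamma$ in place of $\xi$. The pair $(\Xi,\zeta)$ is independent of $y$, and $\mathbf P(y\ge s)=(e^{-s}+o(1))q$ uniformly in $s\ge-2t$. The Gaussian crossing probability is therefore at least
$$q\big(\mathbf E[e^\zeta;\Xi\le t]-e^{-2t}-o(1)\big).$$
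Since $t$ is arbitrarily large, the proposition follows. ∎

**Proof of Theorem 6.4.** It suffices to treat finite families, with $\alpha\to0$. Since $q(z_I)\le\alpha$, all $z_I$ tend to infinity uniformly. By Theorem 5.3, $\mu\le C\alpha$. We shall bound the size of the test by $\alpha+C\eta\mu$, which is enough because $\eta$ is arbitrary.

*Step 1: Gaussian estimates.* For $I\in\mathcal R$, let $E_I$ be the event of a Gaussian crossing in its group. Put $A_I^t=\{Y_I\ge b_I-t/z_I\}$.

Let $B$ be the intersection of the group, and put
$$\Xi=z_I|B|^{-1/2}\max_J\Big|\sum_{i\in J\setminus B}G_i\Big|,$$
where $J$ runs over the group. This variable is independent of $Y_B$ and is uniformly sub-Gaussian, by (5.1) and (7.5). On $E_I$ we have $Y_B\ge b_I-\Xi/z_I$, and hence $Y_I\ge b_I-(2\Xi+C)/z_I$. By (4.2), for a sufficiently large fixed $t$,
$$\mathbf P(E_I\setminus A_I^t)\le q(z_I)\,\mathbf E[e^{6\Xi};2\Xi>t-C]\le\eta q(z_I). \tag{7.9}$$

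Call two representatives *adjacent* if $\Delta(I,J)\le T$. For small $\alpha$, replacing each $z_I$ by $z_I-t/z_I$ preserves their order. It multiplies each $q(z_I)$ by at most $e^{6t}$, and divides $\Delta$ by at most $4$. Propositions 5.1 and 5.2 therefore give
$$\sum_{I,J\text{ not adjacent}}\mathbf P(A_I^t\cap A_J^t)\le C(t)\big(e^{-T/256}\mu+\mu^2\big)\le\eta\mu, \tag{7.10}$$
for a sufficiently large fixed $T$ and small $\alpha$.

*Step 2: clusters.* We use the standard ball-growing decomposition of a graph. Give $I\in\mathcal R$ the weight $q(z_I)$. Choose a root $I$ with the least $z_I=z$. Let $w(r)$ be the weight of the ball of radius $r$ about $I$ in the adjacency graph.

By the triangle inequality for $\sigma$, every $J$ in this ball satisfies
$$z(z_J-z)\le rT,\qquad z\,\sigma(I,J)\le r\sqrt T. \tag{7.11}$$
For bounded $r$ and large $z$, Proposition 5.1 gives
$$w(r)\le C(1+2r^2T)^{18k+1}w(0).$$
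This growth is polynomial. So there is $r\le r_0(\eta,T)$ with $w(r+1)\le(1+\eta)w(r)$.

Declare the ball of radius $r$ a *cluster*, and discard the vertices at distance $r+1$. Remove both sets from the graph and repeat. Different clusters are not adjacent, and the discarded vertices have total weight at most $\eta\mu$. By Proposition 6.1, their groups contribute at most $C\eta\mu$ to the size of the test.

*Step 3: summation.* Consider all boxes in the groups of a cluster with root $I$. By (7.11), (7.3) and the definition of a cell, their endpoints differ from those of $I$ by at most $C(\eta,T)z_I^{-2}$ times the corresponding side of $I$. They thus form a $(z_I,\kappa)$-narrow family, with $\kappa=\kappa(\eta,T)$. Their critical values are at least $\sqrt d+z_I$.

Apply Proposition 6.3 to each cluster $\mathcal C$. Its errors sum to $o(\mu)$, so the size of the test is at most
$$C\eta\mu+o(\mu)+\sum_{\mathcal C}\mathbf P\Big(\bigcup_{I\in\mathcal C}E_I\Big).$$
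By (7.9), replacing every $E_I$ by $E_I\cap A_I^t$ changes the last sum by at most $\eta\mu$. By Bonferroni's inequality and (7.10), the new sum is at most $\alpha+\eta\mu$. This completes the proof. ∎
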